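# On the Integrality Gap of Knapsack Tree Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connected node-weighted graph $G$ of total weight $W$ is to be divided into at most $K$ clusters of weight at most $F$, minimizing a non-negative cut cost. For $K=2$ the associated polytope is the bisection cut polytope. We prove that if $(K+1)F\ge 2W$, the truncated knapsack tree inequalities alone have integrality gap $O(\log h)$, where $h$ is the order of the largest clique minor of $G$. The rounding respects the capacity exactly. On every graph, suitable weights and costs attain this bound up to a constant factor, for $K=2$ even after all valid inequalities of the cut polytope are added. Without truncation the gap can be linear, and below the threshold it can be infinite.

For every capacity with positive slack $\varepsilon=(KF-W)/((K-1)W)$ we introduce knapsack forest inequalities and bound their gap by $O(\varepsilon^{-1}\log h)$. The closure under all non-negative inequalities derived from trees has gap $O(\log h\cdot\log(2/\varepsilon))$, and for this closure some dependence on $\varepsilon$ is necessary.

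**Keywords:** bisection cut polytope, knapsack tree inequality, integrality gap, graph minor, rent-or-buy network design

**MSC:** 90C57, 90C27, 05C83

## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes with weights $f_v\in\mathbb N_0$ and total weight $W=f(V)>0$. Let $K\ge2$ and $F$ be integers with $\max_v f_v\le F\le W$. A partition of $V$ is *feasible* if it has at most $K$ clusters, each of weight at most $F$. Its *cut* consists of the edges between different clusters. The node capacitated graph partitioning problem [9] asks for a feasible partition whose cut has minimum cost. Its polytope is

$$P:=\operatorname{conv}\{\chi^C : C\subseteq E\text{ is the cut of a feasible partition}\}.$$

For $K=2$ this is the *bisection cut polytope*, a subset of the cut polytope $P_{\rm C}$.

Throughout, edge costs $w$ are non-negative. For $Q\subseteq\mathbb R^E_+$ let $\operatorname{gap}(Q)$ be the least $\alpha$ such that, for all $w\ge0$ and $y\in Q$, some feasible partition costs at most $\alpha\,w^Ty$. If $Q\supseteq P$, this is the worst ratio between the optimum and the bound that $Q$ delivers.

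Ferreira, Martin, de Souza, Weismantel and Wolsey [9] introduced the knapsack tree inequalities for $P$. Armbruster, Fügenschuh, Helmberg and Martin [1] observed that their success in computations lacked a theoretical explanation. They studied when the truncated form of these inequalities defines a facet, and they later compared linear and semidefinite branch-and-cut algorithms experimentally [2]. Facet results do not tell us how far the resulting bound can be from the optimum. We answer that question in three parts. Let $h=h(G)\ge2$ be the *Hadwiger number* of $G$, the order of its largest clique minor.

First, for instances with $(K+1)F\ge2W$ we determine the worst-case gap of the truncated knapsack tree inequalities on every graph: it is $\Theta(\log h)$ (Theorem 7). For bisections the condition reads $F\ge\frac23W$, and it always holds if the number of clusters is unrestricted. In this range the gap is therefore bounded on a class of graphs if and only if the class excludes a minor. This may be compared with the excluded minor theorem for cycle inequalities [4]. The threshold is sharp, and the truncation is indispensable.

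Second, we treat all capacities for which

$$\sigma:=\frac{KF-W}{K-1}\qquad\text{and}\qquad\varepsilon:=\frac\sigma W$$

are positive. An explicit new class, the *knapsack forest inequalities*, has gap $O(\varepsilon^{-1}\log h)$ (Theorem 15). The *tree closure* comprises all non-negative valid inequalities for trees, with paths of $G$ substituted for the tree edges. It has gap $O(\log h\cdot\log(2/\varepsilon))$ (Theorem 17).

Third, the lower bound $\Omega(\log h)$ holds for the tree closure intersected with $P_{\rm C}$, and the standard semidefinite relaxation of bisection does not remove it (Theorem 18 and Remark 19). As the slack tends to zero, the gap of the tree closure is unbounded even on graphs without a $K_4$ minor (Proposition 20).

The closest earlier results come from approximation algorithms. The spreading constraints of Even, Naor, Rao and Schieber [7] are untruncated knapsack tree inequalities. They can be rounded with loss $O(\log n)$ if the capacity may be exceeded. Constant losses on minor-free graphs are known for ratio cuts and for relaxed capacities [3, 18]. For exact balance, Räcke [23] obtained an $O(\log n)$-approximation of minimum bisection from the tree embeddings of [8], and the same embeddings give the bound $O(\log n)$ for the tree closure. Garg, Saran and Vazirani [10] gave a combinatorial 2-approximation for planar graphs with $F\ge\frac23W$. Le [20] recently embedded minor-free graphs with distortion close to one into graphs of logarithmic treewidth. Tree-based formulations are compared in [22].

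On a star rooted at its center, the truncated inequalities include the knapsack cover inequalities of [5]. We know of no earlier bound on their gap for general graphs. Our results concern the strength of these relaxations. We claim no new approximation ratio, and we have not optimized constants.

The proof reads the left-hand side of a truncated knapsack tree inequality as the cost of a rent-or-buy network. Gathering radii and moats are standard tools for such networks [12, 17], and partitions whose scale follows the growth of balls appear in [19]. We combine them to turn the absence of a cheap network into cheap cuts that remove a prescribed weight. A related logarithmic separation between routing models is proved in [13].

Section 2 recalls the inequalities and puts them in metric form. Section 3 contains the rounding argument. Sections 4 and 5 deal with small capacities, and Section 6 with lower bounds.

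We write $E(U)$ for the edges inside $U\subseteq V$ and $\delta(U)$ for the edges leaving $U$. Given $y\in\mathbb R_+^E$, we let $d(u,v)$ be the shortest path distance in $G$ under the lengths $y$, and we put $\Lambda=w^Ty$. Diameters always refer to $d$. For an edge $e$ of a rooted tree $T$, the set of nodes below $e$ is $T_e$. Logarithms are binary, and implied constants are absolute.

## 2 Known valid inequalities and their metric form

**Definition 1** ([1, 9]). *Let $a^Tx\le a_0$, $a\ge0$, be valid for $\{x\in\{0,1\}^V:f^Tx\le F\}$. Let $(T,E_T)$ be a rooted subtree of $G$ with excess $m=a(T)-a_0>0$. The* truncated knapsack tree inequality *is*

$$\sum_{e\in E_T}\min\{a(T_e),m\}\,y_e\ \ge\ m.\tag{1}$$

*We denote by $Q_{\rm T}$ the set of all $y\ge0$ that satisfy every inequality (1).*

These inequalities hold for partitions into any number of clusters of weight at most $F$ [9]. The untruncated form has the coefficients $a(T_e)$. Our upper bound uses only the knapsack inequalities $\sum_{v\in U}f_vx_v\le F$ with $U\subseteq V$. Two examples show that its hypotheses are needed.

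**Example 2.** Take a path on $n\ge3$ nodes with unit weights and costs, $K=2$ and $F=n-1$. The optimum is 1. The point $y_e=4/(n^2-1)$ costs $4/(n+1)$. It is the mean of a random cut with at most one edge, and this cut separates $r$ from $v$ with probability $d(r,v)$.

For every $r$ we have $\sum_vd(r,v)\ge1$, so $(1-d(r,v))_{v\in V}$ lies in the knapsack polytope. By [1, Lemma 23], the term of $v$ in a bisection knapsack walk inequality with root $r$ is at most $a_v(1-d(r,v))$. Thus all untruncated knapsack tree and walk inequalities hold, and their gap is at least $(n+1)/4$.

**Example 3.** Join $K+1$ paths, each with $N$ unit weight nodes and unit edge costs, into one path by edges of cost zero. Let $W/K\le F<2W/(K+1)=2N$. The incidence vector of the joining edges lies in $Q_{\rm T}$ and costs nothing. Feasible partitions exist, but each must split one of the $K+1$ paths. Hence $\operatorname{gap}(Q_{\rm T})=\infty$.

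For a rooted subtree $T$ of $G$ containing $U$, and an integer $m\ge1$, put

$$\ell(T,U,m)=\sum_{e\in E_T}\min\Big\{1,\frac{f(U\cap T_e)}m\Big\}\,y_e .$$

A *tree on $U$* is a rooted tree $\tau$ with node set $U$ whose edges need not belong to $G$. For such a tree put

$$\lambda(\tau,m)=\sum_{uv\in E_\tau}\min\Big\{1,\frac{f(\tau_{uv})}m\Big\}\,d(u,v).$$

Both expressions are non-increasing in $m$.

**Lemma 4.** *Let $T$ be any rooted tree whose node set contains $U$. If a partition places weight at least $m$ of $U$ outside the cluster of the root, then the sum of $\min\{1,f(U\cap T_e)/m\}$ over the cut edges $e$ of $T$ is at least 1.*

*Proof.* Every node outside the cluster of the root lies below a cut edge. So the numbers $f(U\cap T_e)/m$ sum to at least 1 over these edges, and this remains true when each is capped at 1. □

**Lemma 5.** *For every tree $\tau$ on $U$ and every $m\ge1$ there is a rooted spanning tree $T$ of $G$ with $\ell(T,U,m)\le\lambda(\tau,m)$.*

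*Proof.* The edges with $f(\tau_e)\ge m$ form, together with the root, a subtree $\tau_0$. Replace these edges by shortest paths of $G$, and let $T_0$ be a spanning tree of the union. The edges of $\tau_0$ contribute at least $y(E_{T_0})$ to $\lambda(\tau,m)$.

The other edges contribute $\frac1m\sum_{v\in U}f_vt_v$, where $t_v$ is the length of the path in $\tau$ from $v$ to $\tau_0$. Clearly $t_v\ge d(v,T_0)$.

Extend $T_0$ to a spanning tree $T$ by a forest of shortest paths to $T_0$, and keep the root. Bound the coefficient of an edge by 1 on $T_0$ and by $f(U\cap T_e)/m$ elsewhere. This gives

$$\ell(T,U,m)\le y(E_{T_0})+\frac1m\sum_{v\in U}f_v\,d(v,T_0)\le\lambda(\tau,m).\qquad\square$$

Consequently every $y\in Q_{\rm T}$ satisfies

$$\lambda(\tau,f(U)-F)\ge1\quad\text{for all trees }\tau\text{ on sets }U\text{ with }f(U)>F.\tag{2}$$

We call a set *light* if its weight is at most $\sigma$, and *heavy* otherwise.

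**Lemma 6.** *In each of the following cases the parts of a partition of $V$ can be merged into a feasible partition.*

*(a) $(K+1)F\ge2W$ and every part has weight at most $F$.*

*(b) Apart from at most $K$ parts of weight at most $F$, all parts are light.*

*Proof.* (a) While there are more than $K$ parts, the two lightest weigh at most $2W/(K+1)\le F$ together and can be merged.

(b) Start with the exceptional parts as $K$ clusters, some possibly empty. Add each light part $A$ to the currently lightest cluster. Its weight becomes at most $(W-f(A))/K+f(A)\le(W+(K-1)\sigma)/K=F$. □

## 3 The integrality gap of the truncated knapsack tree inequalities

**Theorem 7.** *Let $G$ be a connected graph with Hadwiger number $h\ge2$, and let $K\ge2$.*

*(a) If $(K+1)F\ge2W$, then $\operatorname{gap}(Q_{\rm T})=O(\log h)$.*

*(b) There are node weights and a capacity $F\ge\frac23W$ with $\operatorname{gap}(Q_{\rm T})=\Omega(\log h)$.*

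Part (b) follows from Theorem 18. We prove (a) in several steps. The structure of $G$ enters only through the following consequence of the padded decompositions of Conroy and Filtser.

**Theorem 8** ([6, Theorem 2]). *There is a number $\beta=O(\log h)$, $\beta\ge1$, with the following property. For all $y\ge0$ and $D>0$ there is a random partition of $V$ into sets of diameter at most $D$ that separates any two nodes $u,v$ with probability at most $\beta\,d(u,v)/D$.*

We need a version in which the diameter varies over the graph.

**Lemma 9.** *Let $U\subseteq V$, and let $\rho:U\to\mathbb R_+$ satisfy $|\rho(u)-\rho(v)|\le d(u,v)$. There is a partition $\mathcal A$ of $\{v\in U:\rho(v)>0\}$, with an integral power of two $s(A)$ for each part, such that $A$ has diameter at most $s(A)$,*

$$\rho(v)/4<s(A)<\rho(v)\quad\text{for all }v\in A,$$

*and*

$$\sum_{A\in\mathcal A}s(A)\,w(\delta(A)\cap E(U))\le6\beta\sum_{uv\in E(U)}w_{uv}d(u,v).$$

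*Proof.* Choose $\xi$ uniformly in $(0,1)$, and put $j(v)=\lfloor\log\rho(v)-\xi\rfloor$ if $\rho(v)>0$. Independently, for each $j$ draw a partition from Theorem 8 with $D=2^j$. Restrict it to the nodes with $j(v)=j$, and give its parts the scale $s=2^j$. Only the last inequality needs proof.

Let $uv\in E(U)$ with $\rho(u)>0$. The event that $\rho(v)=0$ or $j(v)\ne j(u)$ has probability at most $2d(u,v)/\rho(u)$. This is trivial if $d(u,v)\ge\rho(u)/2$. Otherwise the probability is at most $|\log\rho(u)-\log\rho(v)|\le2d(u,v)/\rho(u)$.

For a value of $\xi$ with $j(u)=j(v)=j$, the two nodes are separated with probability at most $\beta d(u,v)/2^j$. Since $2^{j(u)}<\rho(u)$, the edge contributes at most $(2+\beta)w_{uv}d(u,v)$ in expectation through the part containing $u$. Sum over both ends of all edges and use $\beta\ge1$. □

For a set $U$ of diameter at most $D$ define its *budget*

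$$L(U,D)=\beta\sum_{uv\in E(U)}w_{uv}d(u,v)+D\,w(\delta(U)).$$

The next lemma is the main step in all our upper bounds.

**Lemma 10.** *Let $U$ have diameter at most $D$, let $r\in U$, and let $m\ge1$ be an integer. Let $D,b>0$ and*

$$\theta\ge64D\max\{1,f(U)/b\}.$$

*Then at least one of the following holds.*

*(a) Some tree $\tau$ on $U$ with root $r$ has $\lambda(\tau,m)<\theta$.*

*(b) There are disjoint sets $A_1,\dots,A_k\subseteq U$ with*

$$f(A_i)\le b,\qquad\sum_if(A_i)\ge m,\qquad\sum_iw(\delta(A_i))\le\frac{768\,L(U,D)}\theta.$$

*Proof.* Suppose that (a) fails, and write $L=L(U,D)$. The star with center $r$ has $\lambda\le Df(U)/m$. Hence $m\le\min\{b,f(U)\}$.

Put $B(v,t)=\{u\in U:d(u,v)\le t\}$, and let $\rho(v)$ be the least $t\ge0$ with $f(B(v,t))\ge m$. Then $\rho\le D$ and $|\rho(u)-\rho(v)|\le d(u,v)$.

Scan $U$ in order of non-decreasing $\rho$, and put $v$ into a set $Z$ if its distance to each earlier member of $Z$ exceeds $4\rho(v)$. Then

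$$d(v,Z)\le4\rho(v)\quad(v\in U),\qquad\rho(z)+\rho(z')\le\tfrac12d(z,z')\quad(z\ne z'\in Z).\tag{3}$$

Let $\mu$ be the length of a minimum spanning tree on $Z$, and let $\nu=\frac1m\sum_{v\in U}f_v\rho(v)$. Attach every node outside $Z$ to a nearest node of $Z$, and root the resulting tree at $r$. The edges within $Z$ contribute at most $\mu$ to $\lambda$. If $r\notin Z$, its edge contributes at most $D$. The remaining edges contribute at most $4\nu$. Therefore $\mu+D+4\nu\ge\theta$, and so $\mu\ge\theta/3$ or $\nu\ge\theta/8$.

*Case 1: $\mu\ge\theta/3$.* For $0\le t\le D/4$ consider the balls $B(z,\rho(z)+t)$, $z\in Z$. Call the union of the balls in a component of their intersection graph a *moat*. For fixed $t$ the moats are disjoint, and each has weight at least $m$.

By (3), two of the balls can meet only if their centers are at distance at most $4t$. Let $N(s)$ be the number of components of the graph on $Z$ that joins the pairs at distance at most $s$. Then there are at least $N(4t)$ moats. Kruskal's algorithm shows that $\mu=\int_0^D(N(s)-1)\,ds$. At most $f(U)/b$ moats have weight above $b$. Hence

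$$\int_0^{D/4}\#\{\text{moats of weight}\le b\}\,dt\ \ge\ \frac\mu4-\frac{Df(U)}{4b}\ \ge\ \frac\theta{12}-\frac\theta{256}\ \ge\ \frac\theta{16}.$$

Put $\varphi(u)=\min_{z\in Z}(d(u,z)-\rho(z))$. A node $u\in U$ lies in a moat only if $t\ge\varphi(u)$. For $v\in U$ and $t\ge\varphi(u)+d(u,v)$, the nodes $u$ and $v$ lie in a common ball. Thus an edge $uv\in E(U)$ leaves the moat of $u$ only for $t$ in an interval of length $d(u,v)$, and

$$\int_0^{D/4}\sum_{\text{moats }A}w(\delta(A))\,dt\le2\sum_{uv\in E(U)}w_{uv}d(u,v)+\frac D4w(\delta(U))\le2L.$$

So some moat $A$ has $m\le f(A)\le b$ and $w(\delta(A))\le32L/\theta$. This set alone satisfies (b).

*Case 2: $\nu\ge\theta/8$.* Apply Lemma 9 to $\rho$. A part $A$ containing $v$ lies in $B(v,s(A))$, and $s(A)<\rho(v)$. Hence $f(A)<m\le b$. The numbers $x_A=64s(A)/\theta$ lie in $[0,1]$ and satisfy

$$\sum_Ax_Af(A)\ge\frac{16m\nu}\theta\ge2m,\qquad\sum_Ax_Aw(\delta(A))\le\frac{384L}\theta.$$

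In the second estimate we used $s(A)\le D$ for the edges of $\delta(U)$.

Sort the parts of positive weight by non-decreasing ratio $w(\delta(A))/f(A)$. Let $A_1,\dots,A_k$ be the shortest initial segment of weight at least $m$, and let $\kappa$ be the ratio of $A_k$. The segment weighs less than $2m$, so its cost is at most $2m\kappa$.

The parts before $A_k$ weigh less than $m$. Those from $A_k$ on therefore contribute at least $m$ to $\sum_Ax_Af(A)$, and their ratios are at least $\kappa$. It follows that $m\kappa\le384L/\theta$, which proves (b). □

*Proof of Theorem 7 (a).* Since $d(u,v)\le y_{uv}$ on edges, Theorem 8 provides for each $D>0$ a partition $\mathcal U$ of $V$ into sets of diameter at most $D$ such that

$$\text{the cut of }\mathcal U\text{ costs at most }\beta\Lambda/D,\qquad\text{and hence}\qquad\sum_{U\in\mathcal U}L(U,D)\le3\beta\Lambda.\tag{4}$$

Let $y\in Q_{\rm T}$ and $D=1/128$. Consider a part $U$ with $m:=f(U)-F>0$. Inequality (2) for a star gives $m\le Df(U)$, so $f(U)\le2F$. Lemma 10 therefore applies with $b=F$ and $\theta=1$, and (2) excludes alternative (a).

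Split off the sets given by (b). Each of them, and also the rest of $U$, has weight at most $F$. After doing this in every overweight part, the cut costs at most

$$128\beta\Lambda+768\cdot3\beta\Lambda=2432\,\beta\Lambda.$$

Lemma 6 (a) makes the partition feasible without increasing its cost. □

**Remark 11.** The proof is also a separation procedure. For arbitrary $y\ge0$ it tests two trees on each overweight part: a star, and the tree built from $Z$. If either has $\lambda<1$, Lemma 5 converts it into a violated inequality (1). Otherwise the rounding succeeds. Given a polynomial time sampler for Theorem 8, we thus find in expected polynomial time either a violated inequality or a feasible partition of cost $O(\log h)\,w^Ty$.

Small clusters give a small gap on every graph.

**Corollary 12.** *If $(K+1)F\ge2W$ and all node weights are positive, then $\operatorname{gap}(Q_{\rm T})=O(\log(2F))$.*

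*Proof.* Let $y\in Q_{\rm T}$, and let $B(v,t)$ now denote balls in $V$. By (2), applied to the star with center $v$, each ball $B(v,1/2)$ has weight at most $2F$. Hence it has at most $2F$ nodes.

By [21, Lemma 3.1], every finite metric has a random partition into sets of diameter at most $D$ that keeps $B(v,t)$, for $t\le D/8$, in one part with probability at least $(|B(v,D/8)|/|B(v,D)|)^{16t/D}$. We apply this after identifying nodes at distance zero. It yields the conclusion of Theorem 8 with $\beta=O(\log(2F))$ for all $D\le1/2$. The proof of Theorem 7 (a) uses only diameters up to $1/128$. □

## 4 The knapsack forest inequalities

In Example 3 each path fits into a cluster, but the paths do not fit simultaneously. We now express this obstruction by an inequality on several trees.

**Definition 13.** *Let $U_1,\dots,U_p\subseteq V$ be disjoint, and let $T_i$ be a rooted subtree of $G$ containing $U_i$. The trees may overlap. Let $1\le m_i\le f(U_i)$ be integers such that items of sizes $f(U_i)-m_i+1$ cannot be packed into $K$ bins of capacity $F$. The* knapsack forest inequality *is*

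$$\sum_{i=1}^p\ell(T_i,U_i,m_i)\ge1.\tag{5}$$

*We denote by $Q_{\rm F}$ the set of all $y\ge0$ that satisfy every inequality (5).*

For $p=1$ and $m_1=f(U_1)-F$ this is a truncated knapsack tree inequality.

**Proposition 14.** *The inequalities (5) are valid for $P$. If $(K+1)F\ge2W$, then $Q_{\rm T}\subseteq Q_{\rm F}$.*

*Proof.* A feasible partition cannot keep weight at least $f(U_i)-m_i+1$ of $U_i$ with the root of $T_i$ for every $i$, since this would pack the items. So Lemma 4 applies to one of the trees.

If $(K+1)F\ge2W$, the argument of Lemma 6 (a) packs the items unless one of them exceeds $F$. For that item $m_i\le f(U_i)-F$, and (1) implies $\ell(T_i,U_i,m_i)\ge1$. □

**Theorem 15.** *If $\varepsilon>0$, then $\operatorname{gap}(Q_{\rm F})=O(\varepsilon^{-1}\log h)$.*

*Proof.* Let $y\in Q_{\rm F}$. Take the partition (4) with $D=\varepsilon/128$, and let $U_1,\dots,U_p$ be its heavy parts. Put

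$$\theta_i=\frac{f(U_i)}{2W}=\frac{64Df(U_i)}\sigma>\frac\varepsilon2.$$

Let $m_i$ be the least positive integer for which some tree $\tau_i$ on $U_i$ has $\lambda(\tau_i,m_i)<\theta_i$. A star shows that $m_i\le f(U_i)$. Since $\sum_i\theta_i\le1/2$, Lemma 5 and (5) imply that the items $f(U_i)-m_i+1$ can be packed into $K$ bins.

If $m_i>1$, apply Lemma 10 to $U_i$ with $m=m_i-1$, $b=\sigma$ and $\theta=\theta_i$. Alternative (a) fails by the choice of $m_i$. So we can remove light sets of total weight at least $m_i-1$ from $U_i$ at cost at most $1536L(U_i,D)/\varepsilon$.

The remainders of the heavy parts now fit into $K$ clusters, and Lemma 6 (b) places all light sets. By (4), the total cost is at most $(128+4608)\beta\Lambda/\varepsilon$. □

## 5 The tree closure

The dependence on $\varepsilon$ improves exponentially if all inequalities coming from trees are admitted.

**Definition 16.** *The* tree closure *$Q_*$ consists of all $y\ge0$ with the following property. For every tree $\tau$ on $V$ there is a random feasible partition that separates the ends of each edge $uv$ of $\tau$ with probability at most $d(u,v)$.*

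Equivalently, $Q_*$ is described as follows. Take any inequality with non-negative coefficients that is valid for the partitioning polytope of a tree on $V$, and replace each variable $y_{uv}$ by the length of a $u$-$v$ path in $G$. In particular $P\subseteq Q_*\subseteq Q_{\rm T}$.

**Theorem 17.** *If $\varepsilon>0$, then $\operatorname{gap}(Q_*)=O(\log h\cdot\log(2/\varepsilon))$.*

We use two known results.

- **(GP)** Goel and Post [11] construct a single-sink routing tree that is within a factor $\gamma=48$ of optimal for all non-decreasing concave cost functions vanishing at zero. In our notation, for $r\in U$ there is a tree $\tau_U$ on $U$ with root $r$ such that $\lambda(\tau_U,m)\le\gamma\,\lambda(\tau,m)$ for all $m\ge1$ and all trees $\tau$ on $U$ with root $r$.
- **(FRT)** By [8], combined with the removal of Steiner nodes [14], any $p$ points of a metric space carry a random tree, with edge lengths $d$, in which the expected distance between $u$ and $v$ is $O(\log(2p))\,d(u,v)$.

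*Proof of Theorem 17.* Let $y\in Q_*$. During the proof we *set aside* certain light sets and pay for all edges leaving them. They are placed at the end by Lemma 6 (b).

*Step 1: a partition into few cells.* Put $\eta=\varepsilon/(4608\gamma)$. Let $\rho_0(v)$ be the least radius for which the ball around $v$ in $V$ is heavy, and $\infty$ if there is none. Apply Lemma 9 to $V$ and $\rho=\min\{1,\max\{\eta,\rho_0\}\}$. We obtain a partition of $V$ with

$$\sum_As(A)\,w(\delta(A))\le6\beta\Lambda.$$

If $A$ is heavy and $v\in A$, then $\rho_0(v)\le s(A)<\rho(v)$, which forces $\rho(v)=\eta$. Thus heavy parts have $s(A)<\eta$. In particular, the parts with $s(A)\ge1/4$ are light. We set them aside at cost at most $24\beta\Lambda$. If no part remains, we are done.

The remaining parts have scales $s\in(\eta/4,1/8]$, and there are $O(\log(2/\varepsilon))$ such scales. A node $v$ in a part of scale $s$ has $\rho(v)<4s<1$. So $\rho_0(v)<4s$, and the ball of radius $4s$ around $v$ is heavy.

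Among the nodes in parts of scale $s$, choose a maximal set with pairwise distances above $8s$. It has at most $1/\varepsilon$ members, because their balls of radius $4s$ are disjoint. Assign each part of scale $s$ to a member within distance $8s$ of one of its nodes. The parts assigned to one member form a group whose union has diameter at most $18s$.

Within each group, merge two sets as long as some two have a light union. Call the resulting sets *cells*, and put $D_U=18s$ for a cell $U$ of scale $s$. A group has at most one cell of weight at most $\sigma/2$. So the number $p$ of cells is $O(\varepsilon^{-1}\log(2/\varepsilon))$. With $L_U=L(U,D_U)$ we have

$$\sum_UD_U\,w(\delta(U))\le108\beta\Lambda,\qquad\sum_UL_U\le109\beta\Lambda.\tag{6}$$

Put $\theta_U=64D_U\max\{1,f(U)/\sigma\}$. A heavy cell is an original part, so it has $D_U<18\eta$. Therefore

$$\theta_U\ge\eta\ \text{ for all cells},\qquad\sum_{U\text{ heavy}}\theta_U\le\frac{1152\,\eta}\varepsilon=\frac1{4\gamma}.\tag{7}$$

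*Step 2: the tree.* Choose a root $r_U$ in each cell and a tree $\tau_U$ according to (GP). An edge $uv$ between cells $U$ and $U'$ satisfies $d(r_U,r_{U'})\le y_{uv}+D_U+D_{U'}$. By (FRT) and (6), there is a tree $\tau_0$ on the roots such that

$$\sum_{uv\text{ between cells }U\ne U'}w_{uv}\operatorname{dist}_{\tau_0}(r_U,r_{U'})=O(\beta\log(2/\varepsilon))\,\Lambda.\tag{8}$$

Extend the union of $\tau_0$ and all $\tau_U$ to a tree on $V$. Let $\Pi$ be the random feasible partition that Definition 16 gives for this tree. Then (8) bounds the expected cost of the edges between cells whose roots are separated by $\Pi$.

Let $X_U$ be the weight of the nodes of $U$ that $\Pi$ separates from $r_U$. We shall set aside at least this weight from each cell.

*Step 3: restoring the capacities.* For $\theta\ge\theta_U$ let $m_U(\theta)$ be the largest integer $m\ge1$ with $\lambda(\tau_U,m)\ge\gamma\theta$, and 0 if there is none. Taking expectations in Lemma 4 gives

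$$\Pr[X_U>m_U(\theta)]\le\lambda(\tau_U,m_U(\theta)+1)<\gamma\theta.\tag{9}$$

If $m_U(\theta)\ge1$, then (GP) excludes alternative (a) of Lemma 10 for $m=m_U(\theta)$, $r=r_U$ and $b=\sigma$. So in all cases $U$ contains disjoint light sets of total weight at least $m_U(\theta)$ and total cost at most $768L_U/\theta$.

Let $J=\lceil\log(1/\eta)\rceil$. Call $U$ *bad* if $X_U>m_U(\theta_U)$. We distinguish three cases.

1. *$U$ is not bad.* Take the largest $j\in\{0,\dots,J\}$ with $X_U\le m_U(2^j\theta_U)$, and set aside the light sets belonging to $\theta=2^j\theta_U$. A given $j$ is taken with probability at most $2\gamma\,2^j\theta_U$. For $j<J$ this follows from (9), and for $j=J$ from $2^J\theta_U\ge1$. The expected cost is at most $1536\gamma(J+1)L_U$.
2. *$U$ is bad and light.* Set aside all of $U$. By (9), the expected cost is at most $\gamma\theta_Uw(\delta(U))\le64\gamma L_U$.
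3. *$U$ is bad and heavy.* By (7) and (9), the probability that this happens for some cell is at most $1/4$.

By (6) and (8), all costs counted so far have total expectation $O(\beta\log(2/\varepsilon))\Lambda$. By Markov's inequality, some outcome has no bad heavy cell and at most twice this cost.

For this outcome, assign the remainder of each cell $U$ to the cluster of $\Pi$ containing $r_U$. The remainder weighs at most $f(U)-X_U$, which is the weight that $U$ contributes to this cluster under $\Pi$. So the new clusters have weight at most $F$, and Lemma 6 (b) places the sets that were set aside. Every edge of the final cut either leaves such a set or joins two cells whose roots are separated by $\Pi$. □

## 6 Lower bounds and the relation to the cut polytope

Our first construction uses the hypercube, a standard example for relaxations of small set expansion (see [24]).

**Theorem 18.** *For every connected graph $G$ with Hadwiger number $h\ge2$ and every $K\ge2$, there are node weights, a capacity $F\ge\frac23W$, costs $w\ge0$ and a point $y\in Q_*\cap P_{\rm C}$ with $w^Ty>0$ such that every feasible partition costs $\Omega(\log h)\,w^Ty$.*

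By Proposition 14, this point lies in $Q_{\rm F}$ as well as in $Q_{\rm T}$.

*Proof.* For bounded $h$, give two nodes the weights 1 and 2 and all others weight 0. Take $F=2$, unit costs, and an optimal bisection cut as $y$.

Now let $h$ be large. Put $k=\lfloor\log(h-1)\rfloor$ and $N=2^k$. Let $M$ be the number of points in a Hamming ball of radius $k/8$ in $\{0,1\}^k$. The entropy bound gives $M\le N^{0.55}$. So we may assume that $kM\le N^{3/4}$ and $q:=128M/N\le1$.

Choose branch sets $V_x$ of a clique minor, indexed by $x\in\{0,1\}^k\cup\{r\}$. Let $\pi$ map $V_x$ to $x$ and all other nodes to $r$. Give weight $2N$ to one node of $V_r$, weight 1 to one node of every other branch set, and weight 0 to the rest. Thus $W=3N$, and we set $F=W-M$.

Edges inside branch sets cost $kM$. For every edge $xx'$ of the cube, one edge between $V_x$ and $V_{x'}$ costs 1. For every point $x$ of the cube, one edge between $V_x$ and $V_r$ costs 1. All other edges cost 0.

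*The optimum.* A partition that splits a branch set costs at least $kM$. In any other feasible partition, the set $S$ of cube points outside the cluster of $V_r$ has $|S|\ge M$. If $|S|\ge kM$, the edges to $V_r$ cost at least $kM$. Otherwise the edge isoperimetric inequality [16] shows that at least $|S|\log(N/|S|)\ge kM/4$ cube edges leave $S$. So the optimum is at least $kM/4$.

*The point.* Choose uniformly one of the $2k$ half-cubes $\{x:x_i=c\}$, none of which contains $r$. Let $\Delta(u,v)$ be the probability that it separates $\pi(u)$ from $\pi(v)$. Between cube points this is the Hamming distance divided by $k$. Between a cube point and $r$ it is $1/2$.

Put $y_{uv}=q\Delta(u,v)$. Mixing the random cut with the empty cut shows that $y\in P_{\rm C}$, and the triangle inequality gives $d\ge q\Delta$. Moreover

$$w^Ty=\frac{kN}2\cdot\frac qk+N\cdot\frac q2=128M.$$

The ratio of the optimum to $w^Ty$ is therefore at least $k/512$.

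*Membership in $Q_*$.* Let $\tau$ be a tree on $V$, and let $t(v)$ be the depth of $v$ under the edge lengths $\Delta$. Choose $\xi$ uniformly in $[0,1)$, and delete the edges along which $\lfloor16t(v)+\xi\rfloor$ changes. An edge $uv$ is deleted with probability at most $16\Delta(u,v)$, and every remaining component has $\Delta$-diameter below $1/8$.

Hence a component either lies in $\pi^{-1}(r)$, or avoids $\pi^{-1}(r)$ and has weight at most $M$. Collect the components of the second kind greedily into groups of weight in $[M,2M)$, until weight less than $M$ is left. This produces at least $(N-M)/(2M)\ge N/(4M)$ groups.

Each group forms a feasible bisection with its complement. Choose one uniformly. An edge $uv$ of $\tau$ is cut only if it was deleted and one of its ends lies in the chosen group. This has probability at most

$$16\Delta(u,v)\cdot\frac{8M}N=q\Delta(u,v)\le d(u,v).\qquad\square$$

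**Remark 19.** Let $K=2$. The standard semidefinite relaxation [2] asks for a positive semidefinite matrix $X$ with unit diagonal, $X_{uv}=1-2y_{uv}$ on edges, and $f^TXf\le(2F-W)^2$. In the construction above, $X=(1-2q\Delta(u,v))_{u,v}$ is a convex combination of cut matrices. It satisfies

$$f^TXf\le W^2-4qN^2=W^2-512MN\le W^2-4FM=(2F-W)^2.$$

Thus, for $F\ge\frac23W$, adding this relaxation and all of $P_{\rm C}$ to the inequalities (1) improves the worst-case gap on a given graph by at most a constant factor.

Finally we show that the slack cannot be removed from Theorem 17.

**Proposition 20.** *Let $K=2$. There are instances on graphs without a $K_4$ minor, with $\varepsilon>0$ tending to zero, for which $\operatorname{gap}(Q_*)=\Omega(\log\log(1/\varepsilon))$. For $\varepsilon=0$ the gap is unbounded on these graphs.*

*Proof.* By [15], there are arbitrarily large series-parallel graphs $H$, with $N$ nodes and unit edge lengths, for which every random embedding into dominating trees has distortion $\Omega(\log N)$. Linear programming duality then gives costs $w\ge0$ with $w(E(H))=1$ and a number $\alpha=\Omega(\log N)$, $\alpha\ge1$, such that

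$$\sum_{uv\in E(H)}w_{uv}\operatorname{dist}_\tau(u,v)\ge\alpha\tag{10}$$

for every tree $\tau$ on $V(H)$ with edge lengths $\operatorname{dist}_H$.

Take $8N^2$ disjoint copies of $H$, with joint node set $V_0$. Let $\mathcal S$ consist of the sets $S\subseteq V_0$ with $w(\delta(S))\ge4\alpha$.

Suppose that a tree is given on each copy. Independently in each copy, delete at most one tree edge, choosing $uv$ with probability $\operatorname{dist}_H(u,v)/N^2$. These probabilities sum to less than 1. If an edge is deleted, put one of the two sides into a set $S$.

The cut in one copy has cost in $[0,1]$, and by (10) its mean is at least $\alpha/N^2$. So $w(\delta(S))$ has mean $\mu\ge8\alpha$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr[S\in\mathcal S]\ge1/2$. Conditioned on $S\in\mathcal S$, each tree edge $uv$ is cut with probability at most $2\operatorname{dist}_H(u,v)/N^2$.

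We now choose weights that allow exactly the sets in $\mathcal S$. Give the nodes of $V_0$ the weights $2,4,\dots,2^{|V_0|}$, and put $C=2^{|V_0|+2}$. For each $S\in\mathcal S$ add a node $a_S$ of weight $C-f(S)>C/2$. Let $R\ge C$ be the total weight so far. Add nodes $s$ and $t$ of weights $2R-C$ and $R+C$, so that $W=4R$. Let $F=2R$ or $F=2R+1$.

All weights are even, so in both cases each cluster must weigh exactly $2R$. The cluster of $s$ cannot contain $t$, and its other nodes weigh exactly $C$. It follows that the possible clusters of $s$ are precisely the sets $\{s,a_S\}\cup S$ with $S\in\mathcal S$.

Join $s$ by bridges of cost 0 to $t$, to all nodes $a_S$, and to one node in each copy. The resulting graph has no $K_4$ minor. Put $y=1$ on the bridges and $y=2/N^2$ elsewhere. Then $w^Ty=16$, while every bisection costs at least $4\alpha$.

Given a tree on all nodes, extend its edges inside each copy to a tree on that copy, and use the conditioned distribution above. All other edges $uv$ of the given tree have $d(u,v)\ge1$ and impose no condition. Hence $y\in Q_*$, and the gap is at least $\alpha/4$.

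For $F=2R$ we have $\varepsilon=0$. For $F=2R+1$ we have $1/\varepsilon=2R=2^{\Theta(N^3)}$. □

**Remark 21.** For bisections of planar graphs, the worst-case gap of the tree closure at slack at least $\varepsilon$ thus lies between $\Omega(\log\log(1/\varepsilon))$ and $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. We have not determined its exact order.
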